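# Online Classification with Specificity Constraints: The Optimal Relaxation under a Prevalence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online binary classification with $m$ given classifiers, where the true positive rate (tp-rate) is to be maximized while the false positive rate (fp-rate) stays below $\gamma$. Bernstein, Mannor and Shimkin attained the best tp-rate in hindsight up to a relaxation constant $\alpha^*$, which equals $1-\gamma$ for unrestricted classifiers. We extend their theorem to every constant $\alpha\in[0,\alpha^*]$ by charging each classifier in proportion to its own fp-rate, and we find the least possible charge. Our algorithm takes as a parameter a bound $\omega$ on the ratio of positives to negatives. It meets the fp-rate constraint asymptotically against every opponent, and its tp-rate guarantee has an explicit penalty for positives in excess of the bound.

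When the running ratio lies asymptotically in $[\omega/\kappa,\omega]$, we determine the exact minimax gap to the best feasible combination of classifiers. For unrestricted classifiers, $\gamma\le1/2$ and $\kappa\le2$, it is $\kappa/4$. If $\kappa>1$ and there are at least two such classifiers, every strategy that attains the convex hull benchmark of Mannor, Tsitsiklis and Yu has gap $1-\gamma$ against the same opponents. Our main tool is a necessary and sufficient condition for approaching a convex set when the opponent's running average obeys one linear constraint.

## 1 Introduction

Consider an agent that must select one of $m$ binary classifiers for each instance of an arbitrary stream. Following the Neyman–Pearson approach, it should keep its fp-rate below a threshold $\gamma$. Ideally, it would also match the tp-rate of the best convex combination of classifiers that meets this threshold in hindsight.

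Bernstein, Mannor and Shimkin [4] posed this problem and observed that the ideal goal is unattainable. Their main result (Theorem 4.1 there) states that the Constrained Regret Matching (CRM) algorithm meets the constraint and comes within $\alpha$ of the best unconstrained tp-rate, for any $\alpha$ above a threshold $\alpha^*$. The threshold is determined by bounds on the classifiers' outputs on *every single* negative instance. Without such bounds $\alpha^*=1-\gamma$, and the guaranteed tp-rate is at most that of a coin with bias $\gamma$.

The strongest known general benchmark is the convex hull of the constrained reward-in-hindsight. Mannor, Tsitsiklis and Yu [12] attained it and proved it tight for a single constraint, and Bernstein and Shimkin [6] attained it efficiently in finite games. Opportunistic strategies [5, 13] improve on the hull when the opponent is restricted at individual stages or on blocks of stages. Other work secures a fraction of the optimum that is at most the feasibility margin, which here is at most $\gamma$ [9]. Still other work competes with actions that are feasible at every stage [14] or that spend their budget almost evenly [8]. A deterministic classifier that makes even one false positive is not feasible at every stage.

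In this paper we use a different kind of information, namely a bound $\omega$ on the running ratio of positives to negatives. For example, $\omega=1$ says that the positives are a minority so far. Such a bound says nothing about the classifiers, and it permits runs of a single label whose length is linear in time. Our results are as follows.

* For every $\alpha\in[0,\alpha^*]$ we attain a relaxation that is affine in the comparator's fp-rate, with intercept $\alpha$ and the least possible slope (Theorem 4.1). The bounds hold against every opponent, with a penalty for exceeding $\omega$. At $\alpha=\alpha^*$ the slope and the penalty vanish, and the theorem of [4] is recovered for the model of Section 2.
* If the ratio lies asymptotically in $[\omega/\kappa,\omega]$, this gives the exact minimax gap to the best feasible combination (Theorem 4.2). For unrestricted classifiers with $\gamma\le1/2$, a single algorithm achieves it for all $\kappa$ (Theorem 5.1).
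* Suppose that $\kappa>1$ and that two classifiers share the largest output bound. Then every strategy that attains the benchmark of [4], or the convex hull, has gap $\alpha^*$ against these opponents (Proposition 4.3). A sharper analysis of those strategies therefore cannot give our result.

The algorithms rest on an extension of Blackwell's theorem [7] to opponents with a running constraint (Theorem 3.1). The constraint enters through a Lagrange multiplier, which must be a *concave* function of the steering direction. Related extensions concern constraints that the agent must maintain [11], locally constrained adversaries [15], and the best approachable level against an unrestricted opponent [2]. We borrow the projection argument from Blackwell, in the conic form of [1]. Throttling by a price is familiar from budget pacing [3], and our lower bounds develop the two-phase construction of [12].

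Section 2 defines the problem, and Section 3 presents the approachability result. Section 4 gives the algorithm and the main theorem. Section 5 treats unrestricted classifiers, and Section 6 concludes. All proofs are in the supplementary material that follows the references.

## 2 Online Classification

Let $\mathcal A=\{1,\dots,m\}$. At stage $n$ the agent draws a classifier $a_n$ from a mixed action $p_n\in\Delta(\mathcal A)$. Simultaneously, the opponent chooses outputs $f_n\in[0,1]^m$ and a label $b_n\in\{1,-1\}$, which are then revealed. Both may use the entire past.

As in [4], there are known numbers $\gamma_a\in[0,1]$ such that $f_n(a)\le\gamma_a$ whenever $b_n=-1$. Put
$$\underline\gamma=\min_a\gamma_a=\gamma_{a^*},\qquad \overline\gamma=\max_a\gamma_a,$$
and assume that $\underline\gamma<\gamma<\overline\gamma$. (If $\overline\gamma\le\gamma$, the constraint is void.) As in [4, Section 5], we also allow a known bound $f_n(a^*)\ge\lambda$ on positives, with $0\le\lambda<1$. Taking $\lambda=0$ removes it. We write
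$$\delta=\gamma-\underline\gamma,\qquad \rho=\frac{\delta}{\overline\gamma-\underline\gamma},\qquad D=1-\lambda .$$

Let $N_+=N_+(n)$ and $N_-=N_-(n)$ count the positives and negatives up to time $n$. Let $\sum_+$ and $\sum_-$ denote sums over these stages. The rates of the agent and of classifier $a$ are
$$\bar\beta_{tp}(n)=\frac{\sum_+f_k(a_k)}{N_+},\quad \bar\beta_{fp}(n)=\frac{\sum_-f_k(a_k)}{N_-},\quad \beta_{tp}(n;a)=\frac{\sum_+f_k(a)}{N_+},\quad \beta_{fp}(n;a)=\frac{\sum_-f_k(a)}{N_-}.$$
The last two extend linearly to mixtures $p$. The unconstrained and constrained optima are
$$\beta^*(n)=\max_a\beta_{tp}(n;a),\qquad \beta^*_\gamma(n)=\max\{\beta_{tp}(n;p):\beta_{fp}(n;p)\le\gamma\}.$$

The constant $\alpha^*$ of [4] is the largest possible value of $\beta^*-\beta^*_\gamma$. In this model,
$$\alpha^*=D(1-\rho).$$
Indeed, weight $\rho$ on any classifier and $1-\rho$ on $a^*$ is feasible and loses at most $D(1-\rho)$. Equality holds when one classifier has (tp, fp)-rates $(1,\overline\gamma)$ and all others have $(\lambda,\underline\gamma)$.

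For a parameter $\omega>0$, define
$$\kappa_n=\frac{\omega N_-(n)}{N_+(n)},\qquad \mathrm{ex}_n=\max_{0\le k\le n}\big(N_+(k)-\omega N_-(k)\big).$$
Thus $\mathrm{ex}_n$ is the largest excess of positives over the bound so far.

**Definition 2.1.** For $\kappa\ge1$, an *$(\omega,\kappa)$-opponent* is one for which, almost surely, all limit points of $N_+/N_-$ lie in $[\omega/\kappa,\omega]$. A strategy is *feasible* if $\limsup\bar\beta_{fp}(n)\le\gamma$ almost surely against every such opponent. Its *gap* is the least $A$ such that $\limsup(\beta^*_\gamma(n)-\bar\beta_{tp}(n))\le A$ almost surely against every such opponent.

## 3 Approachability with a Running Constraint

### 3.1 Model Definition and Characterization

Let $\mathcal A$ be finite and let $\mathcal Z$ be a compact metric space. Let $x:\mathcal A\times\mathcal Z\to\mathbb R^d$ and $s:\mathcal Z\to\mathbb R$ be continuous, with $\max s>0$, and extend both to mixed actions by expectation. The agent and the opponent repeatedly choose $a_n$ and $z_n$ simultaneously. The opponent is *admissible* if $\liminf\frac1n\sum_{k\le n}s(z_k)\ge0$ almost surely.

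The target is a closed convex cone $C$, with polar cone $C^\circ$. General closed convex targets reduce to this case by appending a constant coordinate. A *multiplier* is a concave, positively homogeneous, upper semicontinuous function $\sigma:C^\circ\to[0,\infty)$.

**Theorem 3.1.** *The agent has a strategy such that $d\big(\frac1n\sum_{k\le n}x(a_k,z_k),C\big)\to0$ almost surely against every admissible opponent if and only if there is a multiplier $\sigma$ with the following property. For every $w\in C^\circ$ there is $p\in\Delta(\mathcal A)$ such that*
$$w\cdot x(p,z)+\sigma(w)s(z)\le0\qquad\text{for all }z\in\mathcal Z.\tag{1}$$

For $\sigma\equiv0$, (1) is Blackwell's condition, on which CRM is based.

Sufficiency comes from the following steering rule. Let $\sigma$ be a multiplier with $\sigma(w)\le\|w\|$, and let $(x_k,s_k)$ be a sequence with $\|(x_k,2s_k)\|\le B$. Define
$$M_n=\max_{0\le j\le n}\Big(-\sum_{k\le j}s_k\Big),\qquad J_n=B\sqrt n+4M_n,\qquad X_n=\Big(\sum_{k\le n}x_k,\;J_n+2\sum_{k\le n}s_k\Big).$$
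Let $(w_n,y_n)$ be the Euclidean projection of $X_n$ on the closed convex cone
$$K=\{(w,y):w\in C^\circ,\ y\le\sigma(w)/2\}.$$
We call $w_n$ the *direction*. Note that $w_0=0$.

**Lemma 3.2.** *If $w_{n-1}\cdot x_n+\sigma(w_{n-1})s_n\le0$ for all $n$, then $d(\sum_{k\le n}x_k,C)\le2B\sqrt n+4M_n$ for all $n$.*

### 3.2 Application to the Online Classification Problem

We take $C$ to be the nonpositive quadrant of $\mathbb R^2$. We set $s_n=1$ on negatives and $s_n=-1/\omega$ on positives. A stage is *recorded* unless recording it would make the sum of the recorded $s_k$ negative. The *controller* applies the steering rule to the recorded stages only.

**Corollary 3.3.** *Suppose that at each stage $\|(x_n,2s_n)\|\le B$ and $w\cdot x_n+\sigma(w)s_n\le0$, where $w$ is the controller's current direction. Then, up to any time $n$, all negatives and all but at most $\mathrm{ex}_n+1$ positives are recorded. Both coordinates of the sum of the recorded $x_k$ are at most*
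$$E_n=2B\sqrt{(1+\omega)N_-(n)}.$$

## 4 Throttled Selection

We first define the relaxed goal. Suppose that a classifier has rates $(1,v)$ with $v\in[\gamma,\overline\gamma]$, and all others have $(\lambda,\underline\gamma)$. A feasible mixture then loses at least
$$\ell(v)=D\,\frac{v-\gamma}{v-\underline\gamma}$$
in tp-rate. The constant $\alpha^*=\ell(\overline\gamma)$ is the least constant that dominates $\ell$. We dominate $\ell$ by an affine function instead. For $\alpha\in[0,\alpha^*]$, let
$$\mu=\mu(\alpha)=\max_{\gamma\le v\le\overline\gamma}\frac{\ell(v)-\alpha}{v},\qquad \theta=1-\frac\alpha D\in[\rho,1].$$
Note that $0\le\mu\le1/\gamma$ and $\mu(\alpha^*)=0$.

Algorithm 1 proposes a mixture $h_n$ by exponential weights. A throttle $t_n$ then divides the probability between $h_n$ and the point mass $e_{a^*}$. The controller uses the multiplier
$$\sigma(w)=\min\big\{(\delta+\theta\underline\gamma)w_2,\;\;\mu\underline\gamma w_1+\delta w_2,\;\;\mu\overline\gamma w_1\big\},\tag{2}$$
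which satisfies $\sigma(w)\le\gamma w_2\le\|w\|$, and the constant $B=3+\mu+3/\omega$.

---
**Algorithm 1** Throttled Selection

**Parameters:** $\omega>0$ and $\alpha\in[0,\alpha^*]$.

**At times** $n=1,2,\dots$:

1. Obtain $h_n\in\Delta(\mathcal A)$ from exponential weights and $w=(w_1,w_2)$ from the controller.
2. Let $t_n$ be the point of $[\rho,\theta]$ nearest to $\mu w_1/w_2$, with $t_n=\theta$ if $w_2=0$. Draw $a_n$ from $p_n=t_nh_n+(1-t_n)e_{a^*}$.
3. Observe $(f_n,b_n)$, put $F_n=h_n\cdot f_n$, and set
$$\begin{aligned}g_n&=\theta f_n/\omega,& x_n&=\big(D(\theta-t_n)/\omega,\;0\big)&&\text{if }b_n=1,\\ g_n&=-\mu f_n,& x_n&=\big(-\mu F_n,\;t_n(F_n-\underline\gamma)-\delta\big)&&\text{if }b_n=-1.\end{aligned}$$
4. Pass $x_n$ to the controller and the gain vector $g_n$ to exponential weights. If $\mu=0$, update the weights on positives only.
---

The projection is on a cone in $\mathbb R^3$ with at most five facets, so a stage takes $O(m)$ operations.

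**Theorem 4.1.** *Let $\omega>0$, $\alpha\in[0,\alpha^*]$ and $\varepsilon\in(0,1)$. Put $n'=N_+(n)$ if $\alpha=\alpha^*$, and $n'=n$ otherwise. Against every opponent, with probability at least $1-\varepsilon$, Algorithm 1 satisfies the following at all times with $N_+,N_-\ge1$:*
$$\bar\beta_{tp}(n)\ge\max_{a}\big\{\beta_{tp}(n;a)-\alpha-\mu\kappa_n\beta_{fp}(n;a)\big\}-(\alpha^*-\alpha)\frac{\mathrm{ex}_n}{N_+}-\frac{c\sqrt{n'\log(mn'/\varepsilon)}}{N_+},\tag{3}$$
$$\bar\beta_{fp}(n)\le\gamma+c\sqrt{\frac{\log(2N_-/\varepsilon)}{N_-}}.\tag{4}$$
*Here $c$ depends only on $\omega$ and $\gamma$. The slope $\mu=\mu(\alpha)$ is the least possible: with any smaller slope, no strategy satisfies (3) and (4) asymptotically, even against i.i.d. opponents with $N_+/N_-\to\omega$.*

For $\alpha=\alpha^*$, (3) reads $\bar\beta_{tp}\ge\beta^*-\alpha^*-o(1)$ as $N_+\to\infty$, which is the guarantee of [4]. At the other end, $\alpha=0$, the relaxation vanishes with the comparator's fp-rate.

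We next compare with the constrained optimum. Let
$$v_0=\min\{\overline\gamma,\;\gamma+\sqrt{\gamma\delta}\},\qquad v_\kappa=\min\{\overline\gamma,\;\max\{v_0,\kappa\gamma\}\}.$$

**Theorem 4.2.** *For $\omega>0$ and $\kappa\ge1$, the smallest gap of a feasible strategy against $(\omega,\kappa)$-opponents is*
$$A(\kappa)=\ell(v_\kappa)\,\min\{1,\kappa\gamma/v_\kappa\}.$$
*It is achieved by Algorithm 1 with a suitable $\alpha$. In particular, $A(\kappa)<\alpha^*$ if and only if $\kappa<\overline\gamma/\gamma$.*

Thus some control of the prevalence is necessary for a gap below $\alpha^*$. For the parameters simulated in [4], where $\kappa=1$, the guaranteed gap falls from $0.15$ to $0.1125$. The difference is much larger in the setting of Section 5.

**Proposition 4.3.** *Let $\kappa>1$, and suppose that two classifiers have $\gamma_a=\overline\gamma$. If a feasible strategy ensures $\liminf(\bar\beta_{tp}-\beta^*)\ge-\alpha^*$ almost surely against all $(\omega,\kappa)$-opponents, then its gap against them is $\alpha^*$.*

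The benchmark of [4] is a convex minorant of the constrained reward-in-hindsight, so it lies below the convex hull. The proposition therefore covers CRM with parameter $\alpha^*$ and every strategy that attains the hull, including opportunistic ones. It also shows that, under its hypotheses, a smaller gap requires giving up the earlier guarantee on some sequences.

**Remark.** The bound $\omega$ can be found online. Fix $\omega_0>0$ and $n_0$. At stage $n$ use
$$\omega_n=\max\Big\{\omega_0,\ \max_{n_0\le k<n}\frac{N_+(k)}{1+N_-(k)}\Big\},$$
with $B$ and the learning rate computed from $\omega_0$. Suppose that $N_+/N_-$ is eventually bounded away from $0$ and $\infty$. Then $\omega_n$ increases to a finite limit $\omega$, and $\mathrm{ex}_n=o(n)$ for this $\omega$. Replacing $\omega_k$ by $\omega$ changes every sum in the proofs, including the count of unrecorded stages, by $o(n)$. Hence (3) and (4) hold with this $\omega$ and $o(1)$ error terms.

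## 5 The Special Case of Unrestricted Classifiers

Suppose that nothing is known about the given classifiers, so that $\gamma_a=1$. Add the classifier $a^*$ that always outputs $0$. Then $\underline\gamma=\lambda=0$ and $\alpha^*=1-\gamma$. For $\gamma\le1/2$, Theorem 4.2 gives
$$A(\kappa)=\begin{cases}\kappa/4,&1\le\kappa\le2,\\ 1-1/\kappa,&2\le\kappa\le1/\gamma,\\ 1-\gamma,&\kappa\ge1/\gamma.\end{cases}$$

Here the parameter $\alpha$ can be eliminated. Define
$$\phi(u,v)=\max_{0\le\theta\le1}\Big(\theta u-\frac{\theta^2v}{4\gamma}\Big)=\begin{cases}u-v/(4\gamma),&v\le2\gamma u,\\ \gamma u^2/v,&v>2\gamma u.\end{cases}$$
The controller now uses $\sigma(w)=\gamma w_2$ and $B=3+1/(4\gamma)+3/\omega$.

---
**Algorithm 2** Throttled Selection for Unrestricted Classifiers

**Parameter:** $\omega>0$.

**At times** $n=1,2,\dots$:

1. Obtain $h_n$ from exponential weights and $w$ from the controller. For each $a$, obtain $\theta_n(a)\in[0,1]$ from its own copy of online gradient ascent.
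2. Put $\pi_n=1$ if $w_1\le\gamma w_2$, and $\pi_n=\gamma w_2/w_1$ otherwise. Give each $a$ probability $h_n(a)[\theta_n(a)-\pi_n]_+$, and add the remaining probability to $a^*$.
3. If $b_n=1$, set $G_n(a,\theta)=\theta f_n(a)/\omega$ and $x_n=(\pi_n/\omega,\,0)$. If $b_n=-1$, set $G_n(a,\theta)=-\theta^2f_n(a)/(4\gamma)$ and $x_n=\big(\sum_ah_n(a)G_n(a,\theta_n(a)),\;p_n\cdot f_n-\gamma\big)$.
4. Pass $G_n(a,\cdot)$ to copy $a$, the gains $G_n(a,\theta_n(a))$ to exponential weights, and $x_n$ to the controller.
---

**Theorem 5.1.** *Consider unrestricted classifiers.*

*(i) Against every opponent, with probability at least $1-\varepsilon$, Algorithm 2 satisfies (4) and*
$$\bar\beta_{tp}(n)\ge\max_{p\in\Delta(\mathcal A)}\phi\big(\beta_{tp}(n;p),\kappa_n\beta_{fp}(n;p)\big)-\frac{\mathrm{ex}_n+c\sqrt{n\log(mn/\varepsilon)}}{N_+}$$
*at all times with $N_+,N_-\ge1$, where $c$ depends only on $\omega$ and $\gamma$.*

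*(ii) Let $\gamma\le1/2$, $u,v\in(0,1]$ and $\kappa\ge1$. There are an $(\omega,\kappa)$-opponent and a sequence of times along which, almost surely, $\kappa_n\to\kappa$, the rates of one classifier tend to $(u,v)$, and every feasible strategy has*
$$\limsup\bar\beta_{tp}\le\max\{\phi(u,\kappa v),\gamma u\}.$$

Among guarantees expressed through a classifier's two rates and $\kappa_n$, the function $\phi$ is therefore pointwise optimal wherever more than $\gamma u\le\gamma$ can be guaranteed. For $\gamma\le1/2$ and $\kappa\le1/\gamma$, we have $\max_{u\le1}(u-\phi(u,\kappa\gamma))=A(\kappa)$. So Algorithm 2 has the optimal gap without knowing $\kappa$. For larger $\kappa$ the gap $1-\gamma$ is restored by the bound $\phi$ only up to an additive $\gamma$; there the optimal gap $1-\gamma$ is achieved by Algorithm 1 with $\alpha=\alpha^*$. The statement in the introduction that a single algorithm suffices should accordingly be read for $1\le\kappa\le1/\gamma$, which is the whole range in which any improvement on $\alpha^*$ is possible.

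For example, let $\gamma=0.05$ and $\kappa_n=1.5$, and take one $\{0,1\}$-valued classifier with tp-rate $0.9$ and fp-rate $0.02$. Against an $(\omega,\kappa)$-opponent, Algorithm 2 asymptotically guarantees a tp-rate of $0.75$. The theorem of [4] guarantees $0$. The convex hull guarantees at most $0.045$, as is seen by splitting the empirical distribution into the true negatives and everything else.

## 6 Conclusion

We extended the theorem of [4] from a constant relaxation to the optimal family of affine relaxations. For opponents with asymptotically bounded prevalence, this determines the exact minimax gap to the best feasible combination of classifiers.

Three remarks follow. First, the fp-rate guarantee never depends on the prevalence bound being correct. Second, the explicit formulas concern the output bounds of Section 2. For other outcome sets, Theorem 3.1 gives a criterion but no closed form. Third, Theorem 3.1 treats one running constraint, and we leave the case of several constraints open.

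## Supplementary Material

We use two standard regret bounds, each valid for all $n$ simultaneously.

* For gains in an interval of length $G$, exponential weights with learning rate $\sqrt{8\ln m/k}/G$ at step $k$ has regret at most $2G\sqrt{n\ln m}$ [10, Theorem 2.3].
* For concave $G$-Lipschitz gains on $[0,1]$, projected online gradient ascent with step size $1/(G\sqrt k)$ has regret at most $2G\sqrt n$ [16].

### A The Steering Rule

**Proof of Lemma 3.2.** By Moreau's decomposition, $X_n-(w_n,y_n)\in K^\circ$, and $d_n:=d(X_n,K^\circ)=\|(w_n,y_n)\|$. We show by induction that $d_n\le B\sqrt n+J_n$. This is clear for $n=0$.

Assume it for $n$. The last coordinate of $X_n$ is at least
$$J_n-2M_n=\tfrac12(B\sqrt n+J_n)\ge\tfrac12d_n\ge\tfrac12\sigma(w_n).$$
Given $w_n$, the projection chooses the $y\le\sigma(w_n)/2$ nearest to this coordinate. Hence $y_n=\sigma(w_n)/2$.

Put $\xi=(x_{n+1},2s_{n+1})$. The hypothesis now gives $(w_n,y_n)\cdot\xi\le0$, so
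$$d(X_n+\xi,K^\circ)\le\|(w_n,y_n)+\xi\|\le\sqrt{d_n^2+B^2}\le B\sqrt{n+1}+J_n.$$
The point $X_{n+1}$ is at distance $J_{n+1}-J_n$ from $X_n+\xi$, which completes the induction.

For each $w\in C^\circ$ with $\|w\|\le1$, we have $(w,0)\in K$ because $\sigma\ge0$. Therefore $w\cdot\sum_{k\le n}x_k\le d_n$. The maximum of the left side over such $w$ is $d(\sum_{k\le n}x_k,C)$. ∎

**Proof of Corollary 3.3.** Negatives are always recorded. Let $k\le n$ be the last unrecorded stage, and let $R$ be the number of unrecorded stages up to $k$. Then
$$N_-(k)-\frac{N_+(k)-R+1}{\omega}<0,$$
so $R<\mathrm{ex}_n+1$. The recorded sequence has $M\equiv0$ and contains at most $\omega N_-(n)$ positives. Now apply Lemma 3.2. ∎

### B Scripted Opponents and the Proof of Theorem 3.1

A *script* is a finite list of phases $(\tau_i,q_i)$, with $\tau_i\ge0$, $\tau_1>0$ and $q_i\in\Delta(\mathcal Z)$. Let $T_j=2^{2^j}$. In epoch $j=1,2,\dots$ the opponent runs through the phases, drawing $\lfloor\tau_iT_j\rfloor$ outcomes independently from $q_i$. Let $p_{j,i}$ be the empirical distribution of the agent's actions in that phase.

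For bounded measurable $g$, the terms $g(a_k,z_k)-g(a_k,q_i)$ are bounded martingale differences. Earlier epochs have total length $o(T_j)$. So almost surely, at the end $n$ of phase $I$ of epoch $j$,
$$\sum_{k\le n}g(a_k,z_k)=T_j\sum_{i\le I}\tau_i\,g(p_{j,i},q_i)+o(T_j).\tag{5}$$

If $\sum_{i\le I}\tau_is(q_i)\ge0$ for all $I$, the opponent is admissible. Indeed, the partial sums of the conditional means of $s(z_k)$ fall below zero only through rounding, by $O(j)$. Both facts remain true if a phase is chosen from a finite list on the basis of past play.

**Sufficiency.** Applying (1) at a point with $s(z)>0$ shows that $\sigma(w)\le L\|w\|$ for some $L>0$. Replace $\sigma$ by $\sigma/L$ and $s$ by $Ls$. At stage $n$, play a measurably selected solution $p_n$ of (1) for $w_{n-1}$. Apply Lemma 3.2 with $x_n=x(p_n,z_n)$ and $s_n=s(z_n)$. Admissibility gives $M_n=o(n)$, and the martingale strong law transfers the conclusion to $x(a_n,z_n)$.

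**Necessity.** Suppose that the agent has such a strategy. We claim that for each $q$ with $s(q)\ge0$ there is $p_q\in\Delta(\mathcal A)$ such that
$$\min_{p'}d\big(x(p_q,q)+\tau x(p',q'),\,C\big)=0\quad\text{whenever }\tau\ge0\text{ and }s(q)+\tau s(q')\ge0.\tag{6}$$

Suppose that this fails for some $q$. For each $p$, some allowed pair $(\tau,q')$ then makes the left side positive. The left side is continuous in $p$. By compactness, there are $\eta>0$ and a finite list of allowed pairs such that, for every $p$, one of them makes it at least $\eta$.

In each epoch, let the opponent play the phase $(1,q)$ and then the pair corresponding to $p_{j,1}$. This opponent is admissible. By (5), the cumulative payoff at the end of epoch $j$ is at distance at least $(\eta-o(1))T_j$ from $C$, while the elapsed time is $O(T_j)$. This contradiction proves (6).

Taking $\tau=0$ gives $x(p_q,q)\in C$. For $w\in C^\circ$, define
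$$\sigma(w)=\inf_{q:\,s(q)>0}\frac{-w\cdot x(p_q,q)}{s(q)}.$$
This is an infimum of linear functions that are nonnegative on $C^\circ$, so it is a multiplier. We check that every $q'$ satisfies
$$\min_{p'}w\cdot x(p',q')+\sigma(w)s(q')\le0.$$
If $s(q')\ge0$, take $p'=p_{q'}$. If $s(q')<0$, apply (6) with any $q$ such that $s(q)>0$ and with $\tau=s(q)/|s(q')|$. This yields
$$\frac{\min_{p'}w\cdot x(p',q')}{|s(q')|}\le\frac{-w\cdot x(p_q,q)}{s(q)},$$
and we take the infimum over $q$. The minimax theorem now gives (1). ∎

### C Proof of Inequalities (3) and (4)

**Step 1: the controller's condition.** The bound $\|(x_n,2s_n)\|\le B$ is immediate. Write $t=t_n$. The remaining hypothesis of Corollary 3.3, on positives and negatives respectively, follows from
$$w_1D(\theta-t)\le\sigma(w)\le H(F)\qquad\text{for all }F\in[0,\overline\gamma],\tag{7}$$
where
$$H(F)=(\mu w_1-tw_2)F+(t\underline\gamma+\delta)w_2.$$

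For $t\in[\rho,1]$, put $v(t)=\underline\gamma+\delta/t\in[\gamma,\overline\gamma]$. Since $\ell(v(t))=D(1-t)$, the definition of $\mu$ gives
$$D(\theta-t)=\ell(v(t))-\alpha\le\mu v(t).\tag{8}$$
There are three cases.

* Suppose that $\mu w_1\ge\theta w_2$. Then $t=\theta$, and the left side of (7) is zero. Also $H(F)\ge H(0)$, which is the first term in (2).
* Suppose that $\rho w_2\le\mu w_1<\theta w_2$. Then $\mu w_1=tw_2$, so $H$ is constant and equals
$$(t\underline\gamma+\delta)w_2=\mu\underline\gamma w_1+\delta w_2=\mu w_1v(t).$$
This is the smallest term in (2), because $t\le\theta$ and $v(t)\le\overline\gamma$. So $\sigma(w)=H=\mu w_1v(t)$, and (8) gives (7).
* Suppose that $\mu w_1<\rho w_2$. Then $t=\rho$ and $H(F)\ge H(\overline\gamma)=\mu\overline\gamma w_1$. The first term in (2) is at least $\rho\overline\gamma w_2\ge\mu\overline\gamma w_1$. The second is also at least $\mu\overline\gamma w_1$, since $\delta w_2\ge\mu w_1(\overline\gamma-\underline\gamma)$. So $\sigma(w)=\mu w_1v(\rho)$, and (8) gives (7).

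**Step 2: false positives.** On a negative,
$$p_k\cdot f_k-\gamma\le t_k(F_k-\underline\gamma)-\delta.$$
The second coordinate in Corollary 3.3 therefore gives $\sum_-p_k\cdot f_k\le\gamma N_-+E_n$.

**Step 3: true positives.** Each unrecorded positive has $D(\theta-t_k)\le D(\theta-\rho)=\alpha^*-\alpha$. So the first coordinate in Corollary 3.3 gives
$$\textstyle\sum_+D(\theta-t_k)\le\omega\mu\sum_-F_k+\omega E_n+(\alpha^*-\alpha)(\mathrm{ex}_n+1).\tag{9}$$
If $\alpha=\alpha^*$, the left side is zero and the term $\omega E_n$ can be omitted.

On a positive, $t_k\le\theta$ and $F_k-f_k(a^*)\le D$. Hence
$$p_k\cdot f_k\ge\theta F_k+(1-\theta)f_k(a^*)-D(\theta-t_k).\tag{10}$$
For every $a$, the regret bound of exponential weights gives
$$\textstyle\theta\sum_+F_k-\omega\mu\sum_-F_k\ge\theta\sum_+f_k(a)-\omega\mu\sum_-f_k(a)-2(1+\omega\mu)\sqrt{n'\ln m}.\tag{11}$$
Finally, on positives,
$$\theta f_k(a)+(1-\theta)f_k(a^*)\ge f_k(a)-(1-\theta)D=f_k(a)-\alpha.$$
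Sum (10), substitute (9) and (11), and divide by $N_+$. This proves (3) with $p_k\cdot f_k$ in place of $f_k(a_k)$.

**Step 4: sampling.** Given the past and $(f_k,b_k)$, the difference $f_k(a_k)-p_k\cdot f_k$ has mean zero and lies in an interval of length one. Apply the one-sided Azuma–Hoeffding inequality to the first $j$ stages of each class, with failure probability $\varepsilon/(4j^2)$. By a union bound, with probability at least $1-\varepsilon$, all these adverse deviations are at most $\sqrt{(j/2)\ln(4j^2/\varepsilon)}$. This gives (3) and (4). ∎

### D Optimality

We describe a phase by its masses $(n^+,n^-)$. Its length is $\tau=n^++n^-$, and each label is positive with probability $n^+/\tau$. Suppose that the cumulative masses have ratio in $[\omega/\kappa,\omega]$ after each phase. Applying the admissibility statement of Section B to each of the two bounds shows that the script is an $(\omega,\kappa)$-opponent.

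A classifier *plays $(u,v)$* if it outputs $u$ on positives and $v$ on negatives. Unless stated otherwise, classifiers play $(\lambda,\underline\gamma)$. We number the classifiers so that $\gamma_1=\overline\gamma$.

**Lemma D.1.** *Let $y\in(0,1]$, $\hat v\in[\gamma,\overline\gamma]$, $u'\in[\lambda,1]$, $v'\in[0,\overline\gamma]$ and $\kappa\ge1$. There is an $(\omega,\kappa)$-opponent such that almost surely, along the ends of its epochs, $\kappa_n\to\kappa$ and the rates of classifier 1 tend to*
$$\Big(y+(1-y)u',\ \frac{y\hat v+(\kappa-y)v'}{\kappa}\Big).$$
*Along these times, every strategy with $\limsup\bar\beta_{fp}\le\gamma$ has $\limsup\bar\beta_{tp}\le y(1-\ell(\hat v))+(1-y)u'$.*

*Proof.* Use three phases, with masses $(y\omega,y)$, $((1-y)\omega,1-y)$ and $(0,\kappa-1)$. Classifier 1 plays $(1,\hat v)$ in the first phase and $(u',v')$ in the others. The limits follow from (5).

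By (5) and the constraint at the end of the first phase, the agent selects classifier 1 in that phase with frequency at most $\delta/(\hat v-\underline\gamma)+o(1)$. Its tp-rate in that phase is thus at most
$$\lambda+\frac{D\delta}{\hat v-\underline\gamma}+o(1)=1-\ell(\hat v)+o(1).$$
In the second phase no output on a positive exceeds $u'$. ∎

**The slope in Theorem 4.1.** Take $y=\kappa=1$, so that the opponent is i.i.d. Let $\hat v$ attain the maximum that defines $\mu$. Classifier 1 has rates $(1,\hat v)$, while the agent's tp-rate along the ends of the epochs is at most $1-\ell(\hat v)+o(1)$. For every $\mu'<\mu$,
$$1-\ell(\hat v)=1-\alpha-\mu\hat v<1-\alpha-\mu'\hat v.$$
Hence (3) fails with slope $\mu'$. ∎

**Proof of Theorem 4.2.** Against an $(\omega,\kappa)$-opponent, $N_\pm=\Theta(n)$, $\mathrm{ex}_n=o(n)$ and $\limsup\kappa_n\le\kappa$. Average (3) over the optimal feasible mixture and let $\varepsilon\downarrow0$. This shows that Algorithm 1 is feasible, with gap at most $\alpha+\kappa\gamma\mu(\alpha)$.

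The function $\ell$ is increasing and concave. The derivative of $\ell(v)/v$ has the sign of $\gamma\delta-(v-\gamma)^2$, so $\ell(v)/v$ is maximized at $v_0$. We choose $\alpha$ as follows.

* If $\kappa\gamma\le v_0$, take $\alpha=0$. Then $\mu=\ell(v_0)/v_0$.
* If $v_0<\kappa\gamma<\overline\gamma$, let $\alpha$ be the intercept of the tangent to $\ell$ at $\kappa\gamma$. It is nonnegative because $\ell(v)/v$ decreases there, and it is at most $\ell(\kappa\gamma)\le\alpha^*$. By concavity, $\mu(\alpha)$ is the slope of this tangent, so the bound equals $\ell(\kappa\gamma)$.
* If $\kappa\gamma\ge\overline\gamma$, take $\alpha=\alpha^*$.

In each case the bound equals $A(\kappa)$.

For the converse, use Lemma D.1 with $\hat v=v_\kappa$, $y=\min\{1,\kappa\gamma/v_\kappa\}$, $u'=1$ and $v'=0$. Classifier 1 has tp-rate $1$ and limiting fp-rate $yv_\kappa/\kappa\le\gamma$. Mixing it with a vanishing weight on $a^*$ makes it feasible, so $\beta^*_\gamma\to1$ along the ends of the epochs. The agent's tp-rate there is at most $1-y\ell(v_\kappa)+o(1)=1-A(\kappa)+o(1)$. ∎

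**Proof of Proposition 4.3.** The gap is at most $\alpha^*$, since $\beta^*_\gamma\le\beta^*$. For the reverse inequality, let $\gamma_1=\gamma_2=\overline\gamma$. Fix $\eta\in(0,1/2)$ and an integer $J$ such that $\eta+\kappa^{-J}<\delta$.

The script starts with a phase of masses $(\omega,1)$. For $i=0,\dots,J-1$, it continues with

* a *quiet* phase of masses $\kappa^i(\kappa-1)\cdot(\eta\omega,\,1-\eta)$, and then
* a *burst* phase of masses $\kappa^i(\kappa-1)\cdot((1-\eta)\omega,\,\eta)$.

After each burst the cumulative masses are $\kappa^{i+1}(\omega,1)$. After each quiet phase their ratio lies in $[\omega/\kappa,\omega]$. So this is an $(\omega,\kappa)$-opponent.

Classifier 1 plays $(1,\overline\gamma)$ throughout, so $\beta^*=1$. Classifier 2 plays $(1,\overline\gamma)$ in the bursts only. At the ends of the epochs, its limiting tp-rate is at least $1-\eta-\kappa^{-J}$. Its limiting fp-rate is at most $\underline\gamma+\eta<\gamma$.

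Pass to a subsequence of epochs along which the agent's empirical distributions converge in every phase. Let $t_i$ be its limiting weight, in the $i$th phase of the script, on the classifiers that play $(1,\overline\gamma)$. Let $(n_i^+,n_i^-)$ be the masses of that phase. The agent's rates in that phase tend to
$$\lambda+Dt_i\qquad\text{and}\qquad\underline\gamma+(\overline\gamma-\underline\gamma)t_i.$$
Since $1-\alpha^*=\lambda+D\rho$, the two assumed guarantees give, for every $I$,
$$\sum_{i\le I}n_i^+(t_i-\rho)\ge0,\qquad\sum_{i\le I}n_i^-(t_i-\rho)\le0.$$
All masses are positive, so induction on $I$ gives $t_i=\rho$ for all $i$. The agent's tp-rate therefore tends to $1-\alpha^*$ along the subsequence. The gap is at least $\alpha^*-\eta-\kappa^{-J}$, and we let $\eta\to0$ and $J\to\infty$. ∎

### E Proof of Theorem 5.1

**(i)** We first check the hypothesis of Corollary 3.3. The norm bound is immediate. On positives the required inequality is $w_1\pi_n\le\gamma w_2$, which holds by definition. On negatives it is
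$$w_2\sum_ah_n(a)[\theta_n(a)-\pi_n]_+f_n(a)\le\frac{w_1}{4\gamma}\sum_ah_n(a)\theta_n(a)^2f_n(a).$$
If $\pi_n=1$, the left side is zero. Otherwise $w_2=\pi_nw_1/\gamma$, and the inequality follows from $\pi[\theta-\pi]_+\le\theta^2/4$.

The second coordinate in Corollary 3.3 gives $\sum_-p_k\cdot f_k\le\gamma N_-+E_n$. With $\bar G_k=\sum_ah_k(a)G_k(a,\theta_k(a))$, the first coordinate gives
$$\textstyle\sum_+\pi_k\le-\omega\sum_-\bar G_k+\omega E_n+\mathrm{ex}_n+1.$$
On positives, $p_k\cdot f_k\ge\omega\bar G_k-\pi_k$. Hence
$$\textstyle\sum_+p_k\cdot f_k\ge\omega\sum_{k\le n}\bar G_k-\omega E_n-\mathrm{ex}_n-1.$$

The functions $G_k(a,\cdot)$ are concave. They and their derivatives are bounded in terms of $\omega$ and $\gamma$. By the two regret bounds, for all $a$ and $\theta\in[0,1]$,
$$\omega\sum_{k\le n}\bar G_k\ge N_+\Big(\theta\beta_{tp}(n;a)-\frac{\theta^2}{4\gamma}\kappa_n\beta_{fp}(n;a)\Big)-O\big(\sqrt{n\log m}\big).$$
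Average over $a\sim p$, maximize over $\theta$, and apply Step 4 of Section C.

**(ii)** Apply Lemma D.1 with
$$\hat v=\min\{1,\max\{2\gamma,\kappa v/u\}\},\qquad y=\min\{u,\kappa v/\hat v\}.$$
Since $y\le u$, we can choose $u'\in[0,1]$ with $y+(1-y)u'=u$. If $\kappa v\le u$, then $y\hat v=\kappa v$, and we take $v'=0$. Otherwise $\hat v=1$ and $y=u$, and we take $v'=(\kappa v-u)/(\kappa-u)\in[0,1]$. In both cases the rates of classifier 1 tend to $(u,v)$.

The bound of Lemma D.1 is
$$\frac{y\gamma}{\hat v}+u-y=\begin{cases}u-\kappa v/(4\gamma),&\kappa v\le2\gamma u,\\ \gamma u^2/(\kappa v),&2\gamma u<\kappa v\le u,\\ \gamma u,&\kappa v>u,\end{cases}$$
which is at most $\max\{\phi(u,\kappa v),\gamma u\}$. ∎
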